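# Linear Equilibrium in the Stationary Kyle Setup: Uniqueness, randomized trading and the propagator limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the equilibrium problem of the stationary Kyle model of Vodret, Mastromatteo, Tóth and Benzaquen. Dividends and noise trades are independent, purely nondeterministic, stationary Gaussian processes, and the insider's valuation has finite nonzero variance. We prove that there is exactly one stationary linear equilibrium, provided the insider may randomize his orders. It is given by an extremal problem for two bounded analytic functions. Randomization is not used for ARMA or fractional noise, but it can be indispensable even when all autocovariances decay rapidly. Two equilibrium properties previously observed numerically are shown to hold for Markovian inputs and to fail in general, and we give the identities that replace them. When the moving-average kernels are positive mixtures of exponentials, we prove convergence to the diffusive propagator model at high frequency. For fractional noise with autocovariance exponent $\gamma$, the limiting impact decays with exponent $(1-\gamma)/2$.

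**Keywords:** Market microstructure, price impact, Kyle model, long memory, Hardy spaces.

## 1 Introduction

Signed order flow is persistent, while price changes are almost unpredictable. Propagator models reconcile these facts by writing the price as a convolution of past order flow,
$$p_t=\sum_{k\ge0}G_k\,q_{t-k},$$
with a kernel whose decay offsets the memory of the flow [1]. There the kernel is fitted to data. In Kyle's model [2], impact instead results from the interaction of an informed trader, a noise trader and a competitive market maker.

Stationary Kyle models connect the two descriptions. Bernhardt, Seiler and Taub [3] treated autoregressive values by a contraction argument in the frequency domain. Chau and Vayanos [4] showed, in a Markovian market with uncorrelated noise trades, that prices become fully revealing as trading becomes frequent.

Vodret, Mastromatteo, Tóth and Benzaquen [5] allowed general autocovariances for both dividends and noise trades. They derived a nonlinear equation for $G$, solved it numerically, and obtained formulas in Markovian cases. Existence in general was not proved, and uniqueness was left open. Their computations suggested two general laws, which were later used for calibration [6]:

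- **(E)** The autocovariance of the price is proportional to that of the insider's valuation.
- **(C)** At nonzero lags, the autocovariance of the total order flow is proportional to that of the noise trades ("quasi-camouflage").

Other rigorous results concern different settings. These include uniqueness in the one-period model [7], existence with several insiders and finitely many auctions [8], and a variational treatment of continuous trading with stochastic liquidity [9]. For fractional Brownian noise on a finite horizon, an equation for the insider's trading intensity was derived in [10]. To our knowledge, no existence or uniqueness theorem covers the model of [5] with general spectra.

We prove such a theorem, with no smoothness or short-memory assumption. The insider must be allowed to add independent noise to his orders, since without this option a stationary linear equilibrium need not exist. We then find the exact form of (E) and (C). For mixtures of exponential kernels we establish the high-frequency limit that was argued heuristically in [5, 6].

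Section 2 fixes notation and Section 3 describes the market. Section 4 states the main theorem and the properties of the equilibrium. Section 5 treats the high-frequency limit and compares it with existing models. Section 6 specializes to Markovian inputs, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Notations

A causal filter is identified with its generating function $F(z)=\sum_{k\ge0}F_kz^k$, so that $F_0=F(0)$. The lag operator is $L$. Integrals without a stated measure are over the unit circle $z=e^{i\omega}$, with measure $d\omega/2\pi$, and $\langle f,g\rangle=\int f\bar g$. We write $H^p$ for the Hardy spaces of the disc and $[f]_+$ for the projection on nonnegative Fourier modes. For $a\in H^\infty$,
$$T_{\bar a}F=[\bar aF]_+,\qquad (T_{\bar a}F)_k=\sum_{j\ge0}\bar a_jF_{k+j}.$$
This operator is the adjoint of multiplication by $a$ on $H^2$. For $0\le r<1$ we put $e_r(z)=1/(1-rz)$, and $K_r=(1-r^2)|e_r|^2$ is the Poisson kernel.

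We use the following classical facts [11].

- A nonzero analytic function $G$ with $\operatorname{Re}G\ge0$ is outer. If $F\in H^2$ and $GF\in L^2$, then $GF\in H^2$.
- If $F\in H^2$ is outer, then $FH^\infty$ is dense in $H^2$.
- A nonzero $F\in H^2$ has $\log|F|\in L^1$. Conversely, if $f\ge0$ and $f,\log f\in L^1$, then $f=|Q|^2$ for a unique outer $Q$ with $Q_0>0$.
- A measure that annihilates all polynomials in $z$ is absolutely continuous (F. and M. Riesz).
- A function analytic on one side of an arc, with nontangential limit zero on a subset of positive measure, vanishes identically (Luzin–Privalov).

## 3 The market model

### 3.1 Agents

**Noise trader.** His orders $u_t$ form a centered, stationary, purely nondeterministic Gaussian process. Its Wold representation is
$$u_t=N(L)\eta_t,\qquad N\in H^2\text{ outer},\qquad \sigma:=N_0>0,$$
where $\eta$ is standard Gaussian white noise.

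**Informed trader.** The dividends $\mu_t$ form a process of the same type, independent of $u$. When choosing his order $x_t$, the insider knows dividends and noise trades up to time $t-1$. His valuation, denoted $p^{\rm IT}_t$ in [5], is
$$v_t=\sum_{j\ge0}\mathbb E[\mu_{t+j}\mid\mu_{t-1},\mu_{t-2},\dots]=V(L)\epsilon_t .$$
Here $\epsilon_t$ is the normalized innovation of $\mu_{t-1}$, and $V_k=\sum_{j>k}M_j$, where $M$ is the Wold kernel of $\mu$. We assume throughout that the series converges in $L^2$ and that $V\ne0$.

A *strategy* is a centered, square-integrable process $x$ that has a spectral density and is jointly stationary with $(\epsilon,\eta)$. The order $x_t$ may be any function of $(\epsilon_{t'})_{t'\le t}$, of $(\eta_{t'})_{t'<t}$ and of independent private randomness. Linear regression decomposes the total flow $q=x+u$ as
$$q_t=A(L)\epsilon_t+C(L)\eta_t+\xi_t,\qquad C_0=\sigma. \tag{1}$$
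The filters $A,C\in H^2$ have real coefficients. The residual $\xi$ is uncorrelated with $\epsilon$ and $\eta$ and has a spectral density $s\ge0$. The constraint $C_0=\sigma$ expresses that the insider does not see the current noise trade. The flow has spectral density
$$f=|A|^2+|C|^2+s .$$
The strategy is *linear* if $\xi$ is Gaussian and independent of $(\epsilon,\eta)$. A linear strategy is *pure* if $s=0$. Only pure strategies are considered in [5].

**Market maker.** He observes $q$ up to time $t$ and sets $p_t=G(L)q_t$. A *propagator* is a real kernel such that $\sum_{t'\le t}G_{t-t'}h_th_{t'}\ge0$ for every finite sequence of trades $h$. This condition excludes price manipulation and is the concavity condition for the insider's problem. Equivalently, $G$ is analytic in the disc with $\operatorname{Re}G\ge0$. On the circle we write
$$\phi=2\operatorname{Re}G .$$
A strategy is *admissible* if the price has finite variance, $\int|G|^2f<\infty$. The price is then the $L^2$ limit, as $\varepsilon\downarrow0$, of the bounded causal filters $G/(1+\varepsilon G)$ applied to $q$.

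### 3.2 Definition of equilibrium

The insider's expected gain per period is
$$\Pi=\mathbb E[x_t(v_t-p_t)]=\langle A,V\rangle-\tfrac12\int\phi f+\langle GC,N\rangle. \tag{2}$$

A *stationary linear equilibrium* consists of a propagator $G$ and an admissible linear strategy such that:

1. the strategy maximizes $\Pi$ among all admissible strategies, linear or not;
2. $p_t=\mathbb E[v_t\mid q_t,q_{t-1},\dots]$.

We identify equilibria that have the same $(G,A,C,s)$.

### 3.3 The insider's optimality conditions

Let
$$D=\{F\in H^2:GF\in H^2\}=(1+G)^{-1}H^2 .$$
This space is dense in $H^2$ and stable under multiplication by $H^\infty$. The gain (2) is concave and quadratic in $(A,C)$, and linear in $s$. An admissible strategy is therefore optimal if and only if
$$\phi s=0, \tag{3a}$$
$$\langle V,F\rangle=\int\phi A\bar F\qquad(F\in D), \tag{3b}$$
$$\langle N,GF\rangle=\int\phi C\bar F\qquad(F\in D,\ F_0=0). \tag{3c}$$
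The last two conditions are obtained for real filters $F$ and extend to complex ones by linearity.

For a pure strategy and a summable kernel, (3b) and (3c) say that
$$\mathbb E\Big[v_t-p_t-\sum_{k\ge0}G_kx_{t+k}\,\Big|\,\mathcal I_t\Big]=0,$$
where $\mathcal I_t$ is the insider's information. By the tower property, the plan $(\mathbb E[x_{t'}\mid\mathcal I_t])_{t'\ge t}$ then solves the first-order conditions of the receding-horizon program of [5, Section 3.3]. If also $\phi>0$ on the circle, the matrix of that program is invertible, as is assumed there, and the two prescriptions give the same trades.

## 4 The linear equilibrium

### 4.1 Existence and uniqueness

Let $\mathcal B$ be the set of pairs $(a,c)$ of analytic functions with $|a|^2+|c|^2\le1$ in the disc. For $Y\in H^2$ define
$$J_Y(a,c)=\operatorname{Re}\,\langle T_{\bar a}V,\;T_{\bar c}Y\rangle. \tag{4}$$

**Theorem 1.** *Under the assumptions of Section 3.1, there is exactly one stationary linear equilibrium, possibly randomized. It is constructed as follows.*

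*There is a unique real $\delta$ such that, with $Y=N+\delta$, the maximizers of $J_Y$ on $\mathcal B$ satisfy $c_0\langle Y,c\rangle=\sigma$. Exactly one of these maximizers makes $Q=T_{\bar c}Y$ outer with $Q_0>0$. With $P=T_{\bar a}V$, the equilibrium is*
$$G=\frac PQ,\qquad A=aQ,\qquad C=cQ,\qquad s=(1-|a|^2-|c|^2)\,|Q|^2. \tag{5}$$

The proof is in Appendix A. If $w$ is the normalized innovation of the order flow, then $q=Q(L)w$ and $p=P(L)w$. The functions $a$ and $c$ are the loadings of $w$ on fundamental shocks and on noise shocks.

Variational descriptions of insider trading go back to Rochet and Vila [12], whose one-period insider observes the current noise trade; see also Kramkov and Xu [13]. Problem (4) is a stationary counterpart of that situation. Theorem 1 shows that ignorance of the current noise trade amounts to shifting a single coefficient of $N$ by $\delta$.

### 4.2 Pure and randomized trading

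By (3a), the insider adds noise only at frequencies where trading is costless.

**Theorem 2.**

*(a) If $N$ or $V$ continues analytically across every point of the circle other than $z=1$, the equilibrium is pure.*

*(b) There are dividend and noise processes, with autocovariances decaying faster than every power, for which no pure stationary linear equilibrium exists.*

The proof is in Appendix B. Part (a) covers ARMA noise and fractional noise, with arbitrary dividends. Part (b) shows that randomization cannot be removed from Theorem 1.

### 4.3 Exact equilibrium properties

Let $\Omega_k$, $\Omega^{\rm NT}_k$, $\Sigma_k$ and $\Sigma^{\rm IT}_k$ be the autocovariances of $q$, $u$, $p$ and $v$.

**Corollary.** *In equilibrium, for all $k\ge0$,*
$$\Omega_k=\sum_{j\ge0}C_jN_{k+j}+\sigma\delta\,\mathbf 1_{k=0},\qquad \Sigma_k=\sum_{j\ge0}(aP)_jV_{k+j}, \tag{6}$$
$$\mathbb E[x_tq_{t-k}]=\sigma\delta\,\mathbf 1_{k=0}. \tag{7}$$

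*Proof.* Since $Q=T_{\bar c}Y$, we have $\Omega_k=\langle Q,z^kQ\rangle=\langle Y,z^kC\rangle$. Likewise $\Sigma_k=\langle V,z^kaP\rangle$. Subtracting $\mathbb E[u_tq_{t-k}]=\langle N,z^kC\rangle$ from $\Omega_k$ gives (7). ∎

Equation (7) is the form of camouflage that always holds: past order flow does not predict the insider's next trade.

Equation (6) explains how (E) and (C) can fail. If $N$ is a sum of exponentials, then $\Omega$ is a sum of the same exponentials at positive lags, but each is reweighted by its own factor. The same holds for $V$ and $\Sigma$. (In [5], property (E) is stated for returns. This is equivalent, since both spectral densities are then multiplied by $|1-z|^2$.)

To make this precise, we call the inputs *mixtures* if
$$V=\int e_r\,m(dr),\qquad N=\int e_r\,n(dr) \tag{8}$$
for finite positive measures $m,n$ on $[0,1)$. Examples are Markovian kernels, the power laws $(1+k/\tau)^{-b}$ with $b>1/2$, and fractional noise
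$$N=\sigma(1-z)^{-d},\qquad n(dr)=\sigma\,\frac{\sin\pi d}{\pi}\,r^{d-1}(1-r)^{-d}\,dr,\qquad 0<d<\tfrac12. \tag{9}$$
For (9), $\Omega_k^{\rm NT}$ decays as $k^{-\gamma}$ with $\gamma=1-2d$.

**Theorem 3.** *Suppose the inputs are mixtures. Then the equilibrium is pure and $\delta>0$. Moreover:*

*(a) If the support of $n$ has an accumulation point in $[0,1)$, then (C) is false.*

*(b) If the support of $m$ has an accumulation point in $[0,1)$, then (E) holds if and only if $V$ is proportional to $N+\sigma$.*

*(c) If $m$ is supported away from $1$ and $\sum_kN_k=\infty$, then $\Omega_k/\Omega_k^{\rm NT}\to1$ as $k\to\infty$.*

The proof is in Appendix C. For Markovian dividends and fractional noise, quasi-camouflage thus fails as an identity but holds at large lags, with proportionality constant one.

## 5 Relation with existing models

### 5.1 The propagator model

Fix a mixture $N$ and slow down the fundamentals by setting
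$$V_k=\int_0^\infty e^{-yk/\tau}\,\nu(dy),\qquad \tau\to\infty. \tag{10}$$
Here $\nu$ is a fixed nonzero positive measure on $(0,\infty)$ with $\int\max(1,1/y)\,\nu(dy)<\infty$. This includes $V_k=e^{-k/\tau}$, and $V_k=(1+k/\tau)^{-b}$ with $b>1$.

**Theorem 4.** *Let $N$ be a mixture and let $V$ be given by (10). As $\tau\to\infty$, the coefficient $G_0$ stays bounded away from $0$ and $\infty$, and*
$$x_t\to0,\qquad \frac{p_t-p_{t-1}}{\sigma G_0}\to\eta_t\qquad\text{in }L^2 .$$
*Furthermore, coefficient by coefficient,*
$$\frac{G(z)}{G_0}\longrightarrow\frac{\sigma}{(1-z)N(z)}. \tag{11}$$

The proof is in Appendix D. The limiting price is diffusive, and the shape of the limiting kernel does not depend on $\nu$. For fractional noise, (11) reads
$$\lim_{\tau\to\infty}\frac{G_k}{G_0}=\frac{\Gamma(k+1-d)}{\Gamma(1-d)\,k!}\sim\frac{k^{-(1-\gamma)/2}}{\Gamma(1-d)}\qquad(k\to\infty).$$
This is the exponent relation of [1], obtained here from the strategic equilibrium.

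Some restriction on the noise is necessary. If $N=\sigma(1-\theta z)$, then
$$\operatorname{Re}[(1-z)N]=\sigma(1-\cos\omega)(1-\theta-2\theta\cos\omega),$$
which takes negative values when $1/3<\theta<1$. The right side of (11) then allows price manipulation, so it is not a limit of propagators.

### 5.2 Kyle models with frequent trading

In the model of [4], a monopolistic insider reveals all his information in the limit of frequent trading. In our setting this survives short memory in the noise and is destroyed by fractional long memory.

**Theorem 5.** *Let $V=V_0e_\alpha$ with $V_0>0$, let $N$ be a fixed mixture, and let $\alpha\uparrow1$.*

*(a) If $\sum_kN_k<\infty$, then $\Sigma_0/\Sigma_0^{\rm IT}\to1$.*

*(b) If $N$ is the fractional noise (9), then $\limsup\Sigma_0/\Sigma_0^{\rm IT}<1$.*

The proof is in Appendix D. Since $\mathbb E(v_t-p_t)^2=\Sigma_0^{\rm IT}-\Sigma_0$, in case (b) a positive fraction of the variance of the valuation stays private, however fast the market runs.

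## 6 Markovian case

We have $T_{\bar a}e_r=a(r)e_r$ when $a$ has real coefficients. If $V=V_0e_\alpha$, then $P=a(\alpha)V$, so (E) holds for every noise process. If $N=\sigma e_\beta$, then (6) gives
$$\Omega_k=\sigma C(\beta)\beta^k+\sigma\delta\,\mathbf 1_{k=0},$$
so (C) holds for every dividend process.

Suppose both inputs are Markovian, with $\alpha,\beta\in(0,1)$. Then $Q=\delta c_0+\sigma c(\beta)e_\beta$, and both coefficients are positive by Lemma 4 below. Hence
$$G(z)=G_0\,\frac{1-\beta z}{(1-\alpha z)(1-\varrho z)},\qquad \varrho=\frac{\beta\delta c_0}{Q_0}\in(0,\beta).$$
This proves the two-exponential form that was derived in [5] by assuming (E) and (C).

As a check, take white noise, $\beta=0$. Lemma 4 gives $|a|^2=(1-\alpha^2)/(2-2\alpha\cos\omega)$. Factorizing yields $a(\alpha)^2=c_0^2=(1+\sqrt{1-\alpha^2})^{-1}$, and therefore
$$G_k=\frac{V_0\,\alpha^k}{\sigma\,(1+\sqrt{1-\alpha^2})}.$$
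This agrees with the formula of [5, Appendix B.1].

## 7 Conclusion

For the Gaussian inputs of Section 3.1, the stationary Kyle model has a unique stationary linear equilibrium once randomized orders are allowed. Past order flow never predicts the insider's trades, whereas the proportionality laws (E) and (C) can fail for non-Markovian inputs. For mixtures of exponentials, the diffusive propagator model is the high-frequency limit of the equilibrium.

We have not addressed nonlinear or nonstationary pricing rules. The high-frequency limit outside the class of mixtures also remains open, and Section 5.1 shows that it cannot always be the classical one.

## Appendix A. Proof of Theorem 1

Let $Y\in H^2$ have real coefficients. A *solution for $Y$* is a quadruple $(G,Q,a,c)$, with complex coefficients allowed, such that:

- $G$ is analytic in the disc with $\operatorname{Re}G\ge0$;
- $Q\in D$ is outer with $Q_0>0$, and $(a,c)\in\mathcal B$;
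- with $P=GQ$, the following three conditions hold:

$$P=T_{\bar a}V,\qquad Q=T_{\bar c}Y, \tag{S1}$$
$$\phi\,(1-|a|^2-|c|^2)=0, \tag{S2}$$
$$\langle V,F\rangle=\int\phi\,aQ\bar F,\qquad \langle Y,GF\rangle=\int\phi\,cQ\bar F\qquad(F\in D). \tag{S3}$$

Its *value* is $W=\operatorname{Re}\langle P,Q\rangle=\frac12\int\phi|Q|^2$. Since $V\ne0$ and $D$ is dense, (S3) forces $\phi>0$ on a set of positive measure. In particular $W>0$.

### A.1 From equilibria to solutions

**Lemma 1.** *The equilibria are exactly the quadruples (5) obtained from real-coefficient solutions for some $Y=N+\delta$, $\delta\in\mathbb R$, that satisfy $c_0Q_0=\sigma$.*

*Proof.* Take an admissible linear strategy. Since $f\ge|C|^2$ and $C\ne0$, we have $f=|Q|^2$ with $Q$ outer and $Q_0>0$. Put $a=A/Q$ and $c=C/Q$. Then $(a,c)\in\mathcal B$ and $Q\in D$. The innovation $w=Q(L)^{-1}q$ satisfies $\mathbb E[v_tw_{t-k}]=(T_{\bar a}V)_k$ for $k\ge0$. Competitive pricing is therefore equivalent to $GQ=T_{\bar a}V$.

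Conditions (S2) and (S3) imply (3). Hence a solution as in the statement gives an equilibrium.

Conversely, take an equilibrium. By (3b), $G\ne0$, so $G_0>0$. Conditions (3a) and (3b) give (S2) and the first half of (S3). By (3c), the functional
$$F\mapsto\int\phi C\bar F-\langle N,GF\rangle$$
vanishes on $\{F\in D:F_0=0\}$. It therefore equals $\delta\langle1,GF\rangle$ for a constant $\delta$, and testing with $F=1/(1+G)$ shows that $\delta$ is real. This is the second half of (S3), with $Y=N+\delta$.

It remains to prove $Q=T_{\bar c}Y$. Apply the two halves of (S3) to $aF$ and $cF$ respectively, and add. Using (S2) and $P=T_{\bar a}V$, we get
$$\langle P,F\rangle+\langle T_{\bar c}Y,GF\rangle=\int(G+\bar G)Q\bar F=\langle P,F\rangle+\langle Q,GF\rangle .$$
The space $GD=\frac G{1+G}H^2$ is dense because $G/(1+G)$ is outer. Hence $T_{\bar c}Y=Q$. ∎

### A.2 Solutions are maximizers

**Lemma 2.** *Let $(G,Q,a,c)$ be a solution for $Y$. For $(a',c')\in\mathcal B$, put $P'=T_{\bar a'}V$ and $Q'=T_{\bar c'}Y$. Then*
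$$\operatorname{Re}\langle P',F\rangle+\operatorname{Re}\langle Q'-F,GF\rangle\le W\qquad(F\in D). \tag{12}$$
*Moreover $\max_{\mathcal B}J_Y=W$, and every maximizer $(a',c')$ satisfies*
$$a'Q'=aQ,\qquad c'Q'=cQ,\qquad P'=GQ',\qquad |Q'|=|Q|\text{ on the circle}. \tag{13}$$
*In particular, only one maximizer has $Q'$ outer with $Q'_0>0$. The solution for $Y$ is unique and has real coefficients.*

*Proof.* Define
$$R(F)=\tfrac12\int\phi\,\Big(|aQ-a'F|^2+|cQ-c'F|^2+(1-|a'|^2-|c'|^2)|F|^2\Big)\ge0 .$$
Expanding the squares and using (S2) and (S3) gives
$$R(F)=W-\operatorname{Re}\langle V,a'F\rangle-\operatorname{Re}\langle Y,Gc'F\rangle+\operatorname{Re}\langle F,GF\rangle .$$
So the left side of (12) equals $W-R(F)$, which proves (12).

Now use Minty's substitution [14], $F=(P'+Q')/(1+G)\in D$. Then $GF=P'+(Q'-F)$, and the identity becomes
$$J_Y(a',c')+\|Q'-F\|^2+R(F)=W .$$
Thus $J_Y\le W$, with equality at $(a,c)$.

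At any maximizer, $F=Q'$ and $R(Q')=0$. The first equality gives $P'=GQ'$. The second gives $a'Q'=aQ$ and $c'Q'=cQ$ on $\{\phi>0\}$. These are $H^2$ functions and the set has positive measure, so they agree everywhere. Finally, for $k\ge0$,
$$\langle Q',z^kQ'\rangle=\langle Y,z^kc'Q'\rangle=\langle Y,z^kcQ\rangle=\langle Q,z^kQ\rangle,$$
so $|Q'|=|Q|$. This proves (13) and the uniqueness statements.

The map $F(z)\mapsto\overline{F(\bar z)}$ sends solutions to solutions. The unique solution is therefore real. ∎

### A.3 Maximizers give solutions

**Lemma 3.** *There is a solution for every $Y\ne0$.*

*Proof.* **Step 1: a maximizer exists.** The set $\mathcal B$ is compact for locally uniform convergence. If a bounded sequence $c^{(j)}$ converges to $c$ in this sense, then $T_{\bar c^{(j)}}Y\to T_{\bar c}Y$ in norm. This is clear for polynomial $Y$, and it extends to all $Y$ because the operators are uniformly bounded. Hence $J_Y(a,c)$ is jointly continuous in $(Y,a,c)$ and attains its maximum $W$ on $\mathcal B$.

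Test with $(z^j,\zeta z^k)/\sqrt2$, where $|\zeta|=1$. If $W\le0$, all the sums $\sum_{i\ge0}V_{i+j}Y_{i+k}$ vanish. Subtracting the sum for $(j+1,k+1)$ from that for $(j,k)$ gives $V_jY_k=0$ for all $j,k$, which is false. So $W>0$.

Fix a maximizer $(a,c)$ and put $P=T_{\bar a}V$, $Q=T_{\bar c}Y$. Both are nonzero.

**Step 2: $P/Q$ has nonnegative real part.** For $|\lambda|<1$ let $b(z)=(z-\lambda)/(1-\bar\lambda z)$. The pair $(ba,bc)$ lies in $\mathcal B$. The operator $F\mapsto F-b\,T_{\bar b}F$ is the orthogonal projection onto the span of $(1-\bar\lambda z)^{-1}$. Therefore
$$0\le W-J_Y(ba,bc)=(1-|\lambda|^2)\operatorname{Re}\big(P(\lambda)\overline{Q(\lambda)}\big).$$
The meromorphic function $G=P/Q$ thus has nonnegative real part. It has no poles, since its real part would change sign near one.

Let $\theta$ be the inner factor of $Q$, normalized so that $Q/\theta$ is positive at $0$. Then $P/\theta=G\,Q/\theta\in H^2$. Replacing $(a,c)$ by $(\theta a,\theta c)$ replaces $(P,Q)$ by $(P/\theta,Q/\theta)$ and leaves $J_Y$ unchanged. We may therefore assume that $Q$ is outer with $Q_0>0$. Condition (S1) holds by construction.

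**Step 3: duality.** We use the classical duality for linear extremal problems in $H^\infty$ [11]. Consider
$$\ell(a',c')=\int\big(a'Q\bar V+c'P\bar Y\big).$$
The set $\mathcal B$ is convex and $\operatorname{Re}\ell$ is the derivative of $J_Y$ at $(a,c)$. Hence $\operatorname{Re}\ell\le\operatorname{Re}\ell(a,c)=2W$ on $\mathcal B$. Since $\mathcal B$ is invariant under multiplication by unimodular constants, $|\ell|\le2W$ there.

Restrict $\ell$ to polynomial pairs and extend it by Hahn–Banach to continuous $\mathbb C^2$-valued functions on the circle. The extension is a vector measure of total variation at most $2W$. It differs from the density $(Q\bar V,P\bar Y)$ by a measure annihilating polynomials, so it is absolutely continuous. Write its density as $(\bar g_1,\bar g_2)$ and put $\rho=(|g_1|^2+|g_2|^2)^{1/2}$.

By bounded pointwise approximation, this density represents $\ell$ on all bounded analytic pairs. Thus
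$$2W=\operatorname{Re}\int(a\bar g_1+c\bar g_2)\le\int\rho\le2W .$$
Equality forces $(g_1,g_2)=\rho\,(a,c)$ and $\rho\,(1-|a|^2-|c|^2)=0$. Consequently
$$\int\rho\,a\bar h=\langle V,hQ\rangle,\qquad \int\rho\,c\bar h=\langle Y,hP\rangle\qquad(h\in H^\infty). \tag{14}$$

**Step 4: identification of $\rho$.** Apply the two identities in (14) to $ah$ and $ch$ respectively, and add:
$$\int\rho\,\bar h=\langle P,hQ\rangle+\langle Q,hP\rangle=\int\phi|Q|^2\,\bar h .$$
Both $\rho$ and $\phi|Q|^2$ are real and integrable, so $\rho=\phi|Q|^2$. This gives (S2), and (14) becomes (S3) for $F\in QH^\infty$.

Both sides of each identity in (S3) are continuous for the norm $\|(1+G)F\|$, because $\phi Q\in L^2$. Since $(1+G)Q\in H^2$ is outer, $QH^\infty$ is dense in $D$ for this norm. Hence (S3) holds on all of $D$. ∎

### A.4 Determination of $\delta$

For real $Y$, define $\Lambda(Y)=c_0\langle Y,c\rangle$, where $(a,c)$ is any maximizer of $J_Y$. For $Y\ne0$, (13) shows that this is the real number $c_0Q_0$ of the solution, whichever maximizer is used. Also $\Lambda(0)=0$. By Lemmas 1–3, it remains to prove that
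$$\Lambda(N+\delta)=\sigma$$
has exactly one real root.

**Existence.** If $Y^{(j)}\to Y$, every limit point of the corresponding maximizers maximizes $J_Y$. By compactness, $\Lambda$ is therefore continuous. We have $\Lambda(tY)=t\Lambda(Y)$ for real $t$; for $t<0$, replace $c$ by $-c$. Finally $\Lambda(1)=|c_0|^2>0$, because $T_{\bar c}1=\bar c_0$ and the maximum is positive. Hence
$$\Lambda(N+\delta)=\delta\,\Lambda(1+N/\delta)\to\pm\infty\qquad(\delta\to\pm\infty),$$
and a root exists.

**Uniqueness.** Let $\delta$ and $\hat\delta$ be roots. Mark the objects belonging to $\hat\delta$ with hats, and put $\Delta=\hat\delta-\delta$. We have $T_{\bar c}\hat Y=Q+\Delta c_0$ and $c_0P_0=\sigma G_0$. Therefore
$$J_{\hat Y}(a,c)=W+\Delta\sigma G_0\le\hat W. \tag{15}$$

For the reverse inequality, apply (12) to the first solution, with
$$(a',c')=(\hat a,\hat c),\qquad F=\frac{\hat Q}{1+\varepsilon G}\in D .$$
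Here $P'=\hat P$, $Q'=\hat Q-\Delta\hat c_0$ and $\hat Q-F=\varepsilon GF$. We obtain
$$\langle\hat P,F\rangle+\varepsilon\|GF\|^2-\Delta\hat c_0G_0F_0\le W .$$
Drop the nonnegative middle term and let $\varepsilon\downarrow0$. Since $F\to\hat Q$ in $H^2$ and $\hat c_0\hat Q_0=\sigma$, this gives $\hat W-\Delta\sigma G_0\le W$.

So (15) is an equality, and $(a,c)$ maximizes $J_{\hat Y}$. Computing $\Lambda(\hat Y)$ with this maximizer gives
$$\sigma=c_0(Q_0+\Delta c_0)=\sigma+\Delta c_0^2 .$$
As $c_0\ne0$, we conclude that $\Delta=0$. ∎

## Appendix B. Proof of Theorem 2

**(a)** Put $\rho=\phi|Q|^2$. By (14), $\rho a=V\bar Q+\bar g$ for some $g\in H^1$. Suppose $V$ has the stated continuation. Then
$$V(z)\,\overline{Q(1/\bar z)}+\overline{g(1/\bar z)}$$
is analytic in a connected region just outside the circle, adjacent to all its points except $1$. Its nontangential boundary value is $\rho a$.

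If $\rho$ vanished on a set of positive measure, the Luzin–Privalov theorem would give $\rho a=0$ almost everywhere. This contradicts $\int\rho|a|^2=\langle V,aQ\rangle=W>0$. So $\phi>0$ almost everywhere, and $s=0$ by (3a). If $N$ has the continuation, argue in the same way with $\rho c$ and $Y\bar P$.

**(b)** Choose a smooth odd function $\vartheta$ on the circle, with $|\vartheta|\le\pi/2$ and $\vartheta=\pi/2$ on an interval $I\subset(0,\pi)$. Let $h$ be analytic with $h_0=0$ and boundary imaginary part $\vartheta$. Put
$$G=e^h,\qquad N=C=e^{-h}.$$
These functions are outer, smooth up to the boundary, and have real coefficients, with $G_0=\sigma=1$. Moreover $\operatorname{Re}G\ge0$, and $\phi=0$ on $I\cup(-I)$.

Choose a smooth even $s\not\equiv0$ supported in $I\cup(-I)$, with $0\le s\le1/2$. Let $A$ be outer with $|A|^2=1-s$ and $A_0>0$. Define $V=[\phi A]_+$. It is nonzero, since $\langle V,A\rangle=\int\phi=2$.

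Conditions (3a) and (3b) hold by construction. Condition (3c) holds because
$$\int\phi N\bar F-\langle N,GF\rangle=\langle GN,F\rangle=\bar F_0 .$$
The flow has density $f=1+|N|^2$. The covariance $\mathbb E[(v_t-p_t)q_{t-k}]$ is the $k$-th Fourier coefficient of $V\bar A-Gf$. For $k\ge0$, this equals the $k$-th coefficient of
$$\phi|A|^2-G-\bar N=\bar G-\bar N,$$
which is zero. So $(G,A,C,s)$ is an equilibrium with $s\not\equiv0$. By Theorem 1 there is no other.

To realize $V$ by a dividend process, take $M_j=V_{j-1}-V_j$ for $j\ge1$ and $M_0>\sum_{j\ge1}|M_j|$. Then $M$ is outer and $V_k=\sum_{j>k}M_j$. Both $M$ and $N$ are smooth on the circle, so the autocovariances decay faster than every power. ∎

## Appendix C. Mixtures of exponentials

Under (8), Fubini's theorem gives $\langle V,F\rangle=\int\overline{F(r)}\,m(dr)$ for $F\in H^2$, with absolute convergence. The same holds for $N$ and $n$. Let $\tilde n$ be $n$ plus a mass $\delta$ at $r=0$, so that $Y=\int e_r\,\tilde n(dr)$.

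### C.1 Structure of the equilibrium

**Lemma 4.** *For mixtures, $\delta>0$ and $s=0$. The functions $a,c$ are outer and positive on $[0,1)$, and*
$$P=\int a(r)\,e_r\,m(dr),\qquad Q=\int c(r)\,e_r\,\tilde n(dr).$$
*On the circle, with $\rho=\phi|Q|^2$, we have $\rho=\rho_a+\rho_c$, where*
$$\rho_a:=\rho|a|^2=\int a(r)Q(r)K_r\,m(dr),\qquad \rho_c:=\rho|c|^2=\int c(r)P(r)K_r\,\tilde n(dr). \tag{16}$$

*Proof.* First take any $\delta\ge0$ and the solution for $Y=N+\delta$. For pairs with real coefficients,
$$J_Y(a,c)=\iint\frac{a(r)\,c(r')}{1-rr'}\,m(dr)\,\tilde n(dr').$$
Let $a^o,c^o$ be the outer factors of $a,c$ that are positive at $0$. They have real coefficients and no zeros, so on $[0,1)$ they are positive and dominate $|a|$ and $|c|$. Hence $(a^o,c^o)$ is also a maximizer. The function $T_{\bar c^o}Y=\int c^o(r)e_r\,\tilde n(dr)$ has positive real part, so it is outer and positive at $0$. Lemma 2 gives $(a,c)=(a^o,c^o)$.

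At $\delta=0$ we have $\Lambda(N)=c_0\int c\,dn<\sigma$, because $n$ has mass $\sigma$ and $c_0^2\le1-a_0^2<1$. Since $\Lambda(N+\delta)\to\infty$ as $\delta\to\infty$, the unique root is positive.

By (14), for $h\in H^\infty$,
$$\int\rho|a|^2\,\bar h=\langle V,haQ\rangle=\int\overline{h(r)}\,a(r)Q(r)\,m(dr).$$
Since $\int K_r\bar h=\overline{h(r)}$, this identifies the real function $\rho|a|^2$. The same argument identifies $\rho|c|^2$. Both are strictly positive, so (S2) gives $|a|^2+|c|^2=1$ and $s=0$. ∎

### C.2 Proof of Theorem 3

Purity and $\delta>0$ are contained in Lemma 4. By (6), for $k\ge1$,
$$\Omega_k=\int r^kC(r)\,n(dr),\qquad \Omega_k^{\rm NT}=\int r^kN(r)\,n(dr). \tag{17}$$

**(a)** Suppose $\Omega_k=\lambda\Omega^{\rm NT}_k$ for all $k\ge1$. The finite signed measure $r\,(C-\lambda N)\,dn$ then has vanishing moments, so it is zero. By the identity theorem, $C=\lambda N$ in the disc. Evaluating at $0$ gives $C=N$.

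Condition (3c) now says that $\langle GN,F\rangle=0$ for all $F\in zD$. Hence $G=G_0\sigma/N$. This function is bounded, since $\operatorname{Re}N\ge\sigma/2$, and its first coefficient is
$$G_1=-G_0N_1/\sigma<0 .$$
Equation (6) gives $|Q|^2=|N|^2+\sigma\delta$, so $|A|^2=\sigma\delta$. As $A=aQ$ is outer, it is a positive constant. Then (3b) with $F=z$ gives $V_1=AG_1<0$, contradicting (8).

**(b)** Suppose (E) holds. The functions $P$ and $V$ are outer, positive at $0$, and have proportional moduli. They are therefore proportional. So $a$ is constant on the support of $m$, and hence in the disc. The outer function $c$ then has constant modulus and is also constant.

Since $\int\rho_a=\int\rho_c=W$, we get $a=c=1/\sqrt2$ and $\rho_a=\rho_c$. By (14), the $k$-th Fourier coefficients of $\rho_a$ and $\rho_c$, for $k\ge0$, are $\langle P,z^kQ\rangle$ and $\langle Q,z^kP\rangle$. Their equality says that $P\bar Q$ is real. The bounded harmonic function $\arg G$ thus has zero boundary values, and $G$ is constant. So $V$ is proportional to $Y$. Finally, $C=Y/2$ and $C_0=\sigma$ give $\delta=\sigma$.

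Conversely, let $V=\lambda Y$ with $Y=N+\sigma$. Then $G=\lambda$, $Q=Y/\sqrt2$ and $a=c=1/\sqrt2$ satisfy (S1)–(S3) and $c_0Q_0=\sigma$. This is the equilibrium, and $P=V/\sqrt2$.

**(c)** By (16), $\rho_a$ is bounded and $\rho_c$ is bounded below by a positive constant. So
$$\log|c|=-\tfrac12\log(1+\rho_a/\rho_c)$$
is bounded on the circle. As $c$ is outer, $c\ge c_*>0$ on $[0,1)$. Using $P(r)\ge P_0$ and Fatou's lemma,
$$\liminf_{\omega\to0}\rho_c\ge c_*P_0\int\frac{n(dr)}{1-r}=\infty .$$
Thus $\log|c|\to0$ as $\omega\to0$, and the Poisson formula gives $c(r)\to1$ as $r\uparrow1$.

Since $N(r)\to\infty$, the probability measures $e_{r'}(r)\,n(dr')/N(r)$ concentrate at $r'=1$. Hence $Q(r)/N(r)\to1$, and so $C(r)/N(r)\to1$.

By (17), $\Omega_k/\Omega_k^{\rm NT}$ is the average of the bounded function $C/N$ with weights $r^kN(r)\,n(dr)$. The support of $n$ reaches $1$, so these weights concentrate at $1$ as $k\to\infty$. ∎

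## Appendix D. The high-frequency limit

Testing $J_Y$ with $a=c=1/\sqrt2$, and using $Q\le Y$ on $[0,1)$, gives
$$\tfrac12\int Y\,dm\le W=\int aQ\,dm\le\int aY\,dm. \tag{18}$$

### D.1 Proof of Theorem 4

Here $m$ is the image of $\nu$ under $y\mapsto e^{-y/\tau}$. By dominated convergence,
$$\varepsilon_\tau:=\int\sqrt{1-r}\;m(dr)\to0 .$$

**Step 1: bounds on $P_0$.** The function $t\mapsto1-re^{-t}$ is positive, nondecreasing and concave on $[0,\infty)$. Therefore
$$\min(1,1/y)\le\frac{Y(e^{-y/\tau})}{Y(e^{-1/\tau})}\le\max(1,1/y).$$
Inserting this in (18) gives
$$\int a(e^{-y/\tau})\max(1,1/y)\,\nu(dy)\ge\tfrac12\int\min(1,1/y)\,\nu(dy)=:2\kappa>0 .$$
Choose $y_0\in(0,1)$ with $\int_{y<y_0}\nu(dy)/y\le\kappa$. Then $P_0=\int a\,dm$ satisfies
$$\kappa y_0\le P_0\le\nu\big((0,\infty)\big)$$
for every $\tau$.

**Step 2: $c_0\to1$.** We have $Q_0=\sigma/c_0\ge\sigma$. Fix $r_0<1$ with $n((r_0,1))\le\sigma/2$. Since $Q_0=\int c\,d\tilde n$, it follows that $\int_{[0,r_0]}c\,d\tilde n\ge Q_0/2$. Using $P(r)\ge P_0$ and $K_r\ge(1-r)/2$ in (16), we get
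$$\rho_c\ge\tfrac14(1-r_0)P_0Q_0 .$$

For $\rho_a$, note that $N(r)\ge\sigma$ and $Q_0\ge\sigma$, so
$$Q(r)\le Q_0+N(r)\le\frac{2Q_0N(r)}{\sigma}\le\frac{2Q_0\|N\|}{\sigma\sqrt{1-r}} .$$
On the circle $|1-z|\le2|1-rz|$, so $K_r\le8(1-r)/|1-z|^2$. Hence
$$\rho_a\le\frac{16\,Q_0\|N\|}{\sigma}\,\frac{\varepsilon_\tau}{|1-z|^2}.$$
By Step 1, $\rho_a/\rho_c\le B\varepsilon_\tau|1-z|^{-2}$ with $B$ independent of $\tau$. As $c$ is outer, dominated convergence gives
$$-2\log c_0=\int\log\Big(1+\frac{\rho_a}{\rho_c}\Big)\le\int\log\Big(1+\frac{B\varepsilon_\tau}{|1-z|^2}\Big)\to0 .$$

**Step 3: the order flow.** We have $\|a\|^2+\|1-c\|^2=2(1-c_0)\to0$. So $a\to0$ and $c\to1$ boundedly and in measure. It follows that $Q_0\to\sigma$, and that
$$\delta c_0=Q_0-\langle N,c\rangle\to0,\qquad Q=T_{\bar c}N+\delta c_0\to N\ \text{ in }H^2 .$$
Consequently $\mathbb E\,x_t^2=\|aQ\|^2+\|cQ-N\|^2\to0$.

**Step 4: the price.** Since $\|(1-z)e_r-1\|\le\sqrt{1-r}$, we have
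$$\|(1-z)P-P_0\|\le\varepsilon_\tau .$$
Also $\mathbb E(w_t-\eta_t)^2=2(1-c_0)\to0$. As $p=P(L)w$, this shows that $(p_t-p_{t-1})/P_0\to\eta_t$ in $L^2$. The statements on $G_0$ and on returns follow from $G_0=P_0/Q_0$ and $Q_0\to\sigma$.

Finally,
$$\frac G{G_0}=\frac P{P_0}\cdot\frac{Q_0}Q\to\frac{\sigma}{(1-z)N}$$
locally uniformly in the disc, which gives (11). ∎

### D.2 Proof of Theorem 5

Rescaling $V$ does not change $(a,c)$ or $\delta$, so take $V=e_\alpha$. Then $\Sigma_0/\Sigma_0^{\rm IT}=a(\alpha)^2$. By Step 3 above, $\delta\to0$.

**(a)** For $0<\theta<1$, the pair
$$a^\theta=\frac{(1-\theta)(1+z)}{2(1-\theta z)},\qquad c^\theta=\frac{(1+\theta)(1-z)}{2(1-\theta z)}$$
satisfies $|a^\theta|^2+|c^\theta|^2=1$ on the circle. By maximality and (18),
$$a(\alpha)Y(\alpha)\ge W\ge a^\theta(\alpha)\int\frac{c^\theta(r)}{1-\alpha r}\,n(dr).$$
As $\alpha\uparrow1$, we have $a^\theta(\alpha)\to1$ and $Y(\alpha)\to N(1)=\int n(dr)/(1-r)<\infty$. Thus
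$$\liminf_{\alpha\uparrow1}a(\alpha)\ge\frac1{N(1)}\int\frac{c^\theta(r)}{1-r}\,n(dr).$$
The right side tends to $1$ as $\theta\uparrow1$.

**(b)** Suppose $a(\alpha)\to1$ along a sequence. Then $c(\alpha)\to0$. Put $y=(1-r)/(1-\alpha)$. When $y$ ranges over a compact subset of $(0,\infty)$, the point $r$ stays within bounded hyperbolic distance of $\alpha$. Harnack's inequality for the positive harmonic function $-\log|c|$ then gives $c(r)\to0$ uniformly on such sets.

By (9), the probability measure $e_r(\alpha)\,n(dr)/N(\alpha)$ has, in the variable $y$, a density converging pointwise to
$$\frac{\sin\pi d}{\pi}\,\frac{y^{-d}}{1+y}.$$
This is a probability density on $(0,\infty)$, so by Scheffé's lemma the measures are tight there. Therefore
$$\frac{Q(\alpha)}{N(\alpha)}=\frac{\delta c_0}{N(\alpha)}+\int c(r)\,\frac{e_r(\alpha)\,n(dr)}{N(\alpha)}\to0 .$$
But (18) gives $Q(\alpha)\ge W\ge N(\alpha)/2$, a contradiction. ∎
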